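# The price of negative curvature in tangent space-based approximation of manifold-valued data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold-valued data can be approximated cheaply in a single tangent space, but negative curvature amplifies the error by a factor that is exponential in the extent of the data. This factor appears in the available global error bounds, and Diepeveen, Chew and Needell proposed curvature correction to counter it. How much of it can be removed has remained open.

We show that for regular data in a symmetric space of non-positive curvature the exponential factor can be removed completely, and we quantify what this costs. First, we give a localized higher-order singular value decomposition whose geodesic error is quasi-optimal, with a ratio that does not depend on the extent of the data or on the base point. For Lipschitz data the rank grows by a factor that is linear in the Lipschitz constant and logarithmic in the tensor size. Second, we determine the cost for polynomial approximation. For periodic maps with speed $L$, diameter $R$ and smoothness $s$, geodesic accuracy $\varepsilon$ requires degree
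$$L\Big(\tfrac2\pi\log R+\Theta(\varepsilon^{-1/s})\Big).$$
A fixed linear filter attains this from every base point, and no scheme improves on it from any base point.

## 1 Introduction.

Diffusion tensor images, fields of covariance matrices and hyperbolic embeddings all take values in symmetric spaces of non-positive curvature. The simplest way to compress such data is to choose a point $p$ on the manifold $\mathcal M$, apply $\log_p$, run a Euclidean scheme, and return with $\exp_p$. Principal geodesic analysis is usually computed in this way [9].

Diepeveen, Chew and Needell [7] formulated the underlying problem for arrays $\mathcal X\in\mathcal M^{d_1\times\cdots\times d_n}$. Given a class of tangent tensors, such as those of low multi-linear rank, one seeks a member $\Xi$ with small *global approximation error*
$$E(\Xi):=\sum_{\mathbf i}d_{\mathcal M}(\mathcal X_{\mathbf i},\exp_p\Xi_{\mathbf i})^2. \tag{1}$$
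At curvature $-1$ and distance $R$ from $p$, a small tangent error can be multiplied by $\sinh(R)/R$. They singled out as the main open problem of the subject the design of schemes that account for such effects, apply to a general class of manifolds, and remain cheap.

Two questions are basic to this problem. Can a cheap scheme come provably close to the minimum of (1), without the exponential factor? And how much approximation power is lost by working in one tangent space, even with the best base point and the best correction? We study both on all symmetric spaces of non-positive curvature.

### 1.1 Related work.

**Error bounds in one tangent space.** Zimmermann [22] analyzed the amplification to first order. Jacobsson, Vandebril, Van der Veken and Vannieuwenhoven [13] proved non-asymptotic bounds and applied them to Chebyshev and Tucker approximation. Sharon and Wendland [17] obtained the sharp comparison between log-Euclidean and affine-invariant distances in terms of condition numbers.

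These bounds multiply the tangent error by a factor of the form $\sinh(R)/R$. That factor is sharp for an arbitrary error vector. It does not describe the error of a well-chosen approximant, which is our subject.

**Corrected and intrinsic schemes.** In [7] the leading term of (1) is identified as a weighted least squares error. The resulting scheme, CC-tHOSVD, takes the factor matrices of the truncated higher-order singular value decomposition (tHOSVD) and corrects the core. The approach was extended to non-negative factorizations in [3]. CC-tHOSVD comes with no approximation ratio for (1), and Example 4.6 shows that its ratio can be exponential.

Geodesic finite elements [11] and multiple tangent space models [20] avoid the amplification by leaving the single tangent space. They need Fréchet means to evaluate the approximant.

**Euclidean ingredients.** Weighted low-rank approximation is NP-hard in general [10]. Weights with few distinct rows and columns are exploited in [16], and SVDs of reweighted matrices in [21]. Logarithmic rank overheads for general losses appear in [18]. We use the HOSVD error bound of [5] and a reweighting lemma from [4].

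Our polynomial estimates follow the potential theory of multipliers and fast decreasing polynomials [2, 12]. The filter has a double exponential profile, as in [19]. The inequalities of Lemma 3.1 are modeled on those for self-concordant functions [1, 15].

### 1.2 Specific contributions.

**Quasi-optimal low multi-linear rank approximation.** Algorithm 1 has the output format of the tHOSVD and comparable cost. Suppose that neighboring entries in mode $k$ are at distance at most $L_k/d_k$. Using multi-linear rank $O(\lceil nL_k\rceil r_k\log 2d_k)$ in mode $k$, it returns $\hat\Xi$ with
$$E(\hat\Xi)\le C\dim(\mathcal M)\,(r_1+\dots+r_n)\inf\{E(\Xi):\Xi\text{ has multi-linear rank at most }\mathbf r\},$$
where $C$ is absolute (Theorem 4.3). The residual need not be small, no spectral gap is assumed, and $p$ is arbitrary. For the curvature corrected error of [7], no logarithm is needed and the ratio can be brought arbitrarily close to the classical HOSVD ratio $n$.

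**The exact price of curvature for polynomials.** Consider periodic maps of diameter $R$ whose $j$-th covariant derivatives are bounded by $L^j$ for $j\le s$. In flat space, accuracy $\varepsilon$ requires degree $\Theta(L\varepsilon^{-1/s})$ [6]. The bounds of [13, 17] multiply this by a factor exponential in $R/s$. Theorems 5.2 and 5.5 show that the true degree is
$$L\Big(\tfrac2\pi\log R+\Theta(\varepsilon^{-1/s})\Big). \tag{2}$$
The cost of curvature is thus additive and logarithmic. The constant $2/\pi$ is the same on every such space of least curvature $-1$, and optimizing the base point does not change it.

### 1.3 Outline.

Section 2 fixes notation and Section 3 proves two geometric lemmas. Section 4 treats low multi-linear rank approximation, Section 5 proves (2), and Section 6 concludes.

## 2 Notation.

### 2.1 Symmetric spaces.

Throughout, $\mathcal M$ is a non-flat, simply connected symmetric space of non-positive curvature and dimension $d$. We scale the metric so that the least sectional curvature is $-1$. If it is $-\bar\kappa$ instead, all lengths below are multiplied by $\sqrt{\bar\kappa}$. We use three standard facts [8, 14].

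**(S1)** Let $G$ be the group generated by the transvections, and let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $p$. Then $\mathfrak p=\mathcal T_p\mathcal M$, and $\exp_pa=e^a\cdot p$ is a diffeomorphism from $\mathfrak p$ onto $\mathcal M$. The metric extends to an inner product on $\mathfrak g$ with the following properties:

- $\mathfrak k\perp\mathfrak p$, and the stabilizer of $p$ acts orthogonally.
- For $a\in\mathfrak p$, the map $\operatorname{ad}_a$ is self-adjoint and maps $\mathfrak k$ and $\mathfrak p$ into each other.
- The curvature operator along $a$ is $-\operatorname{ad}_a^2|_{\mathfrak p}$. In particular $\|\operatorname{ad}_a\|\le\|a\|$.

A curve $g(t)\cdot p$ has speed $\|(g^{-1}\dot g)_{\mathfrak p}\|$. Every $g\in G$ is the product of $e^a$, with $a=\log_p(g\cdot p)$, and an element fixing $p$. So the singular values of $\operatorname{Ad}g$ are the eigenvalues of $e^{\operatorname{ad}_a}$, and
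$$\|\operatorname{Ad}g\|\le e^{d_{\mathcal M}(p,\,g\cdot p)}. \tag{3}$$

**(S2)** For $|z|\le1$ we have $d_{\mathcal M}(\exp_pza,\exp_pzb)\le|z|\,d_{\mathcal M}(\exp_pa,\exp_pb)$.

**(S3)** After its de Rham factors are rescaled, $\mathcal M$ is a totally geodesic submanifold of some space $\mathcal P(m)$ of positive definite matrices with the affine-invariant metric.

For $x=\exp_pa$ we define the *curvature corrected norm* on $\mathcal T_p\mathcal M$ by
$$\|v\|_{[x]}:=\|D_a\exp_p[v]\|_x=\|W_xv\|,\qquad W_x:=\frac{\sinh\operatorname{ad}_a}{\operatorname{ad}_a}\Big|_{\mathfrak p}.$$
The eigenvalues of $W_x$ are the weights $\beta(\kappa)$ of [7].

### 2.2 Manifold-valued tensors and maps.

The *curvature corrected error* of [7] is
$$F(\Xi):=\sum_{\mathbf i}\|\Xi_{\mathbf i}-\log_p\mathcal X_{\mathbf i}\|_{[\mathcal X_{\mathbf i}]}^2 .$$
The set $\mathcal S^{\mathbf r}$ consists of the tangent tensors $\mathcal R\times_{k=1}^n\mathbf U^k$ with $\mathcal R\in(\mathcal T_p\mathcal M)^{r_1\times\cdots\times r_n}$ and $\mathbf U^k\in\mathbb R^{d_k\times r_k}$. All mode-$k$ fibers of such a tensor lie in $V\otimes\mathcal T_p\mathcal M$ for one subspace $V\subset\mathbb R^{d_k}$ of dimension at most $r_k$.

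Let $\mathcal F^s(L,R)$ be the class of smooth maps $f:(\mathbb R/2\pi\mathbb Z)^n\to\mathcal M$ whose image has diameter at most $R$ and which satisfy
$$\Big\|\Big(\frac{\mathrm D}{\partial t_k}\Big)^{j-1}\frac{\partial f}{\partial t_k}\Big\|\le L^j,\qquad 1\le j\le s,\quad 1\le k\le n.$$
This definition does not involve $p$. A *polynomial of degree $N$* is a $\mathcal T_p\mathcal M$-valued trigonometric polynomial of degree at most $N$ in each variable.

Positive constants $c,C$ depend only on $\mathcal M$, $n$ and $s$, and may change from line to line.

## 3 The curvature corrected norm far from the point of linearization.

The weights $W_x$ can be exponentially large, but they vary slowly as $x$ moves. We need this in two forms.

**Lemma 3.1 (variation of the norm).** *Let $x,y\in\mathcal M$, $\delta:=d_{\mathcal M}(x,y)$ and $\eta:=\log_py-\log_px$. Then*

*(a) $\|v\|_{[x]}\le e^{\delta}\|v\|_{[y]}$ for all $v\in\mathcal T_p\mathcal M$;*

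*(b) $1-e^{-\delta}\le\|\eta\|_{[x]}\le e^\delta-1$;*

*(c) $\delta\le\sqrt d\,\|\eta\|_{[x]}$.*

*Proof.* Write $a=\log_px$ and $b=\log_py$.

(a) Since $(\sinh\alpha/\alpha)^2=\int_{-1}^1(1-|z|)e^{-2z\alpha}\,\mathrm dz$, the spectral theorem gives
$$\|v\|_{[x]}^2=\int_{-1}^1(1-|z|)\,\|e^{-z\operatorname{ad}_a}v\|^2\,\mathrm dz .$$
We have $e^{-z\operatorname{ad}_a}=\operatorname{Ad}(e^{-za}e^{zb})\,e^{-z\operatorname{ad}_b}$. By (3) and (S2), the first factor has norm at most $e^{\delta}$.

(b) Let $\gamma$ be the unit speed geodesic from $x$ to $y$, and let $\xi=\log_p\gamma$. Then $\|\dot\xi(\tau)\|_{[\gamma(\tau)]}=1$, so (a) gives $\|\eta\|_{[x]}\le\int_0^\delta e^\tau\,\mathrm d\tau$.

For the other inequality, let $\lambda(z)$ be the length of $z'\mapsto\exp_p(a+z'\eta)$ on $[0,z]$. By (a), $\lambda'\le e^\lambda\|\eta\|_{[x]}$. Hence $1-e^{-\lambda(1)}\le\|\eta\|_{[x]}$, and $\delta\le\lambda(1)$.

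(c) The curve $z\mapsto e^{zb}e^{(1-z)a}\cdot p$ joins $x$ to $y$ and has speed $\|\cosh((1-z)\operatorname{ad}_a)\eta\|$. Let $\eta_j$ be the coordinates of $\eta$ in an orthonormal eigenbasis of $\operatorname{ad}_a^2|_{\mathfrak p}$, with eigenvalues $\alpha_j^2$. Then
$$\delta\le\sum_{j=1}^d|\eta_j|\int_0^1\cosh(z\alpha_j)\,\mathrm dz=\sum_{j=1}^d\frac{\sinh\alpha_j}{\alpha_j}|\eta_j|\le\sqrt d\,\|\eta\|_{[x]}.\qquad\square$$

**Lemma 3.2 (derivatives of all orders).** *Let $f$ be a smooth curve in $\mathcal M$ with $\|(\mathrm D/\mathrm dt)^{j-1}\dot f\|\le1$ for $1\le j\le s$, and let $u:=\log_pf$. Then $\|u^{(j)}(t)\|_{[f(t)]}\le C$ for $1\le j\le s$.*

*Proof.* The embedding (S3) commutes with the exponential map and with covariant derivatives, and it changes norms by bounded factors. So we may take $\mathcal M=\mathcal P(m)$ and $p=I$.

Fix $t_0$. After an orthogonal conjugation, $f(t_0)=X=\operatorname{diag}(x_1,\dots,x_m)$. Write $f(t)=X^{1/2}(I+H(t))X^{1/2}$. The curve $I+H$ is an isometric image of $f$ and passes through $I$ at $t_0$. Its ordinary derivatives at $t_0$ are fixed polynomials in its covariant derivatives. Hence $H(t_0)=0$ and $\|H^{(j)}(t_0)\|_F\le C$ for $j\le s$.

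For $t$ near $t_0$, we expand the resolvent in
$$\log f-\log X=\int_0^\infty\big((X+\tau)^{-1}-(f+\tau)^{-1}\big)\,\mathrm d\tau.$$
The $(i_0,i_k)$ entry of the term of degree $k$ in $H$ is
$$(-1)^{k-1}\sum_{i_1,\dots,i_{k-1}}H_{i_0i_1}\cdots H_{i_{k-1}i_k}\int_0^\infty\frac{\sqrt{x_{i_0}x_{i_k}}}{(x_{i_0}+\tau)(x_{i_k}+\tau)}\prod_{l=1}^{k-1}\frac{x_{i_l}}{x_{i_l}+\tau}\,\mathrm d\tau .$$
Denote the integral for $k=1$ by $1/w_{i_0i_1}$. The Riemannian norm of $X^{1/2}HX^{1/2}$ at $X$ is $\|H\|_F$. Therefore $\|v\|_{[X]}=\|w\odot v\|_F$, where $\odot$ is the entrywise product.

The product over $l$ lies in $[0,1]$. It follows that
$$w\odot(\log f-\log X)=\sum_{k\ge1}\Phi_k(H,\dots,H)$$
for multilinear maps satisfying $\|\Phi_k(H_1,\dots,H_k)\|_F\le\prod_l\|H_l\|_F$. When we differentiate $j$ times at $t_0$, only the terms with $k\le j$ contribute, and each is bounded by $C$. $\square$

## 4 Localized curvature corrected low-rank approximation.

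### 4.1 The algorithm.

Let $0<h\le1$. An *$h$-partition* for $\mathcal X$ divides each index set $\{1,\dots,d_k\}$ into $m_k$ *blocks*, such that on each *patch* $P=I_1\times\dots\times I_n$ the entries of $\mathcal X$ have diameter at most $h$.

If neighboring entries in mode $k$ are at distance at most $L_k/d_k$, consecutive blocks give $m_k\le\lceil nL_k/h\rceil$. For unordered data, one can cover the mode-$k$ slices by balls of radius $h/(2n)$ in the entrywise maximum distance.

> **Algorithm 1** (localized curvature corrected HOSVD).
>
> *Input:* $\mathcal X$, $p$, an $h$-partition, and local ranks $\rho_1,\dots,\rho_n$.
>
> 1. In each patch $P$ choose an entry $x_P$, and set $\mathcal Y_{\mathbf i}:=W_{x_P}\log_p\mathcal X_{\mathbf i}$ for $\mathbf i\in P$.
> 2. For each mode $k$ and block $I$, let $\mathbf Y^I$ consist of the rows indexed by $I$ in the mode-$k$ unfolding of $\mathcal Y$, written in orthonormal coordinates. Let $\mathbf U^I$ hold its $\min(\rho_k,|I|)$ leading left singular vectors.
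> 3. Let $\mathbf U^k$ be block diagonal with blocks $\mathbf U^I$, and set $\mathcal R:=\log_p\mathcal X\times_{k=1}^n(\mathbf U^k)^\top$.
>
> *Output:* $\hat\Xi:=\mathcal R\times_{k=1}^n\mathbf U^k$.

The output has multi-linear rank at most $(m_1\rho_1,\dots,m_n\rho_n)$. The matrix $\mathbf U^k$ has at most $d_k\rho_k$ non-zero entries, so only the core pays for the partition. The SVDs in step 2 together cost no more, up to a constant, than dense SVDs of the full unfoldings.

We write
$$\mathcal E_k(\rho):=\sum_{I}\sum_{j>\rho}\sigma_j(\mathbf Y^I)^2$$
for the energy discarded in mode $k$ at local rank $\rho$.

**Lemma 4.1 (a posteriori bound).** *The output satisfies*
$$E(\hat\Xi)\le d\,F(\hat\Xi),\qquad F(\hat\Xi)\le e^{2h}\sum_{k=1}^n\mathcal E_k(\rho_k).$$

*Proof.* The first inequality is Lemma 3.1(c).

The projections $\Pi_k:=\mathbf U^k(\mathbf U^k)^\top$ only combine entries within a patch, so they commute with the weights $W_{x_P}$. By Lemma 3.1(a),
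$$F(\hat\Xi)\le e^{2h}\|\mathcal Y-\mathcal Y\times_{k=1}^n\Pi_k\|^2.$$
The mode products with the $\Pi_k$ are commuting orthogonal projections. As in [5], the last squared norm is therefore at most $\sum_k\|\mathcal Y-\mathcal Y\times_k\Pi_k\|^2=\sum_k\mathcal E_k(\rho_k)$. $\square$

### 4.2 Quasi-optimality for the global error.

A near-minimizer of $E$ may miss some entries by a large distance. By Lemma 3.1(b), such entries can contribute exponentially much to $F$. The next lemma removes them at a logarithmic cost in rank.

**Lemma 4.2 (removing large entries).** *Let $I$ be a finite set, and let $V\subset\mathbb R^I$ be a subspace of dimension at most $q$, where $q\ge1$. There is a subspace $V'\supset V$ of dimension at most $q\log_2(2|I|)$ with the following property.*

*Let $b\in(\mathcal T_p\mathcal M)^I$, $z\in V\otimes\mathcal T_p\mathcal M$ and $S\subset I$. Suppose that $\|b_i\|\le2$ for all $i$ and $\|z_i\|\le7$ for $i\notin S$. Then some $z'\in V'\otimes\mathcal T_p\mathcal M$ satisfies*
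$$\sum_{i\in I}\|b_i-z_i'\|^2\le\sum_{i\notin S}\|b_i-z_i\|^2+272\,q\,|S| .$$

*Proof.* [Reweighting] We first show that every non-empty $J\subset I$ carries weights $w_i\in[0,1]$, at least half of them equal to $1$, such that
$$w_i\|z_i\|^2\le\alpha\sum_{j\in J}w_j\|z_j\|^2,\qquad\alpha:=\frac{2q}{|J|}, \tag{4}$$
for all $i\in J$ and $z\in V\otimes\mathcal T_p\mathcal M$. This is the reweighting lemma of [4]. We include a proof.

Parametrize $V$ by $z_i=v_i^\top y$ with $y\in\mathbb R^q$. For $\epsilon>0$, put $w_i=e^{t_i}$ and $A=\epsilon\,\mathrm{Id}+\sum_{i\in J}w_iv_iv_i^\top$. The function $\log\det A-\alpha\sum_it_i$ is coercive on $\{t\le0\}$, so it has a minimizer there.

At the minimizer, $\tau_i:=w_iv_i^\top A^{-1}v_i\le\alpha$, with equality whenever $w_i<1$. Since $\sum_i\tau_i\le q$, at most $|J|/2$ weights are below $1$. By Cauchy–Schwarz, $w_i(v_i^\top y)^2\le\alpha\,y^\top Ay$. Letting $\epsilon\to0$ along a subsequence proves (4) for scalar $z$. Summing over coordinates proves it in general.

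[The subspace] Put $I_0=I$. Given $I_l\neq\emptyset$, apply (4) with $J=I_l$. Let $J_l$ be the set where the weight is $1$, and put $I_{l+1}=I_l\setminus J_l$. This partitions $I$ into at most $\log_2(2|I|)$ sets $J_l$. Define $V':=\bigoplus_lV|_{J_l}$.

[The approximant] Suppose that $|I_l|\ge4q|S|$, and let $\mu:=\max_{i\in I_l}w_i\|z_i\|^2$. By (4),
$$\mu\le\frac{2q}{|I_l|}\big(49|I_l|+|S|\mu\big)\le98q+\frac\mu2.$$
Hence $\|z_i\|\le14\sqrt q$ on $J_l$. We set $z'=z$ on $J_l$. Each $i\in S\cap J_l$ then contributes at most $(2+14\sqrt q)^2\le256q$.

On the remaining sets $J_l$ we set $z'=0$. They all lie in the first $I_l$ with $|I_l|<4q|S|$, so together they contribute at most $16q|S|$. $\square$

We can now prove the first main result.

**Theorem 4.3 (quasi-optimality).** *Let $p\in\mathcal M$ be arbitrary, and let $\hat\Xi$ be the output of Algorithm 1.*

*(i) If $\rho_k\ge r_k$ for all $k$, then*
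$$F(\hat\Xi)\le n\,e^{4h}\inf_{\Xi\in\mathcal S^{\mathbf r}}F(\Xi).$$

*(ii) If $\rho_k\ge(r_k+1)\log_2(2d_k)$ for all $k$, then*
$$E(\hat\Xi)\le2010\,d\sum_{k=1}^n(r_k+1)\;\inf_{\Xi\in\mathcal S^{\mathbf r}}E(\Xi).$$

*Proof.* Fix $\Xi\in\mathcal S^{\mathbf r}$ and a mode $k$. By Lemma 4.1 and $272e^2<2010$, it suffices to show, under the respective assumptions, that
$$\mathcal E_k(\rho_k)\le e^{2h}F(\Xi)\qquad\text{and}\qquad\mathcal E_k(\rho_k)\le272(r_k+1)E(\Xi). \tag{5}$$

Fix a block $I$ of mode $k$. Write multi-indices as $(i,\mathbf j)$, where $i\in I$ and $\mathbf j$ collects the other modes. The patch containing $(i,\mathbf j)$ depends only on $\mathbf j$. Let $x_{\mathbf j}$ be its chosen entry.

The tensor $(W_{x_{\mathbf j}}\Xi_{i\mathbf j})$ has mode-$k$ rank at most $r_k$, because the weight does not depend on $i$. The Eckart–Young theorem and Lemma 3.1(a) give
$$\sum_{j>r_k}\sigma_j(\mathbf Y^I)^2\le e^{2h}\sum_{i\in I,\ \mathbf j}\|\Xi_{i\mathbf j}-\log_p\mathcal X_{i\mathbf j}\|^2_{[\mathcal X_{i\mathbf j}]}.$$
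Summing over $I$ proves the first inequality in (5).

For the second, define
$$b_{i\mathbf j}:=W_{x_{\mathbf j}}(\log_p\mathcal X_{i\mathbf j}-\log_px_{\mathbf j}),\qquad z_{i\mathbf j}:=W_{x_{\mathbf j}}(\Xi_{i\mathbf j}-\log_px_{\mathbf j}),$$
and let $\delta_{i\mathbf j}:=d_{\mathcal M}(\mathcal X_{i\mathbf j},\exp_p\Xi_{i\mathbf j})$. All fibers of $z$ lie in $V\otimes\mathcal T_p\mathcal M$ for one subspace $V\subset\mathbb R^I$ that contains the constants and has dimension at most $q:=r_k+1$.

By Lemma 3.1(b), $\|b_{i\mathbf j}\|\le e-1<2$. If $\delta_{i\mathbf j}\le1$, then parts (a) and (b) of that lemma give
$$\|b_{i\mathbf j}-z_{i\mathbf j}\|\le e\,(e^{\delta_{i\mathbf j}}-1)\le5\delta_{i\mathbf j},$$
and hence $\|z_{i\mathbf j}\|\le7$.

Apply Lemma 4.2 to each fiber, with $S=\{i:\delta_{i\mathbf j}>1\}$. The subspace $V'$ is the same for all fibers. The fiber $b_{\cdot\mathbf j}$ has squared distance at most $272q\sum_i\delta_{i\mathbf j}^2$ from $V'\otimes\mathcal T_p\mathcal M$. The same holds for $\mathcal Y_{\cdot\mathbf j}$, which differs from $b_{\cdot\mathbf j}$ by a constant.

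Since $\dim V'\le\rho_k$, the Eckart–Young theorem and summation over $\mathbf j$ and $I$ finish the proof. $\square$

**Remark 4.4.** The inequalities (5) are computable lower bounds on the error of every tensor in $\mathcal S^{\mathbf r}$.

The classical ratio also reappears for $E$ when residuals are small. Take $\rho_k=r_k$ and $\delta<1$. Suppose that all entrywise geodesic errors of some $\Xi\in\mathcal S^{\mathbf r}$, and all entrywise corrected residuals of $\hat\Xi$, are at most $\delta$. Then Theorem 4.3(i) and Lemma 3.1(b) give
$$E(\hat\Xi)\le n\,e^{4h}(1-\delta)^{-4}E(\Xi).$$

### 4.3 Rates, and the need to correct the factors.

**Corollary 4.5 (Euclidean rates).** *Let $\mathcal X$ sample a map $f\in\mathcal F^s(L,R)$ on a product grid, where $L\ge1$. For every $p$ and every $r\ge CL$, Algorithm 1 yields a tensor of multi-linear rank at most $(r,\dots,r)$ with root mean square geodesic error at most $C(L/r)^s$.*

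*Proof.* Divide each circle into $m=\lceil2\pi nL\rceil$ equal arcs. This gives a $1$-partition. Take $\rho_k=\rho:=\lfloor r/m\rfloor$, which is at least $s$ if $C$ is large.

Subdivide each arc into $\lfloor\rho/s\rfloor$ equal pieces. On each piece, replace each fiber of $\log_pf$ by a Taylor polynomial of degree $s-1$. These piecewise polynomials form a space of dimension at most $\rho$ on each block.

By Lemmas 3.1(a) and 3.2, the weighted remainder is at most $C\rho^{-s}$ per entry. Thus $\mathcal E_k(\rho)\le C\rho^{-2s}d_1\cdots d_n$, and Lemma 4.1 applies. $\square$

Correcting only the core, as in [7], cannot give a guarantee like Theorem 4.3.

**Example 4.6.** Choose orthonormal $e_1,e_2\in\mathfrak p$ with $\operatorname{ad}_{e_1}^2e_2=e_2$. Let $\beta=\sinh(R)/R$ and $N=\lceil\beta\rceil$. For small $\theta>0$, define $\mathcal X\in\mathcal M^{(N+2)\times(N+1)}$ by
$$\log_p\mathcal X_{ij}=\begin{cases}2\theta\,\mathbf 1_{j=i}\,e_2,&i\le N,\\ Re_1+(-1)^i\theta\,\mathbf 1_{j=N+1}\,e_2,&i=N+1,\ N+2.\end{cases}$$
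There is a $1$-partition with $m_1=2$ and $m_2=1$. Replacing the first $N$ rows by zero gives a tensor in $\mathcal S^{(2,2)}$ with error $4N\theta^2$.

The unweighted mode-1 Gram matrix has eigenvalues $2(N+1)R^2$, then $4\theta^2$ with multiplicity $N$, and finally $2\theta^2$. The last eigenvector is $(0,\dots,0,1,-1)$.

So any approximant that uses the tHOSVD factors at mode-1 rank at most $N+1$ has equal last two rows, whatever its core. Its error is at least
$$\tfrac12d_{\mathcal M}(\mathcal X_{N+1,N+1},\mathcal X_{N+2,N+1})^2=(2+o(1))\beta^2\theta^2\qquad(\theta\to0).$$
The ratio to the optimum over $\mathcal S^{(2,2)}$ is therefore at least of order $\beta$, even at ranks as large as $\beta$.

## 5 The price of curvature in polynomial approximation.

In this section we rescale the variables by $L$. Maps in $\mathcal F^s(L,R)$ then have period $2\pi L$ and derivative bounds $1$. Polynomials of degree $N$ have frequencies in $[-\nu,\nu]$, where $\nu=N/L$.

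### 5.1 A filter that removes the amplification.

By Lemma 3.1, the weights change by a factor of at most $e^{\min(|t|,R)}$ over time $t$. We look for a band-limited window that decays at this rate.

**Lemma 5.1.** *Let $R\ge2$ and $\omega_0:=\frac2\pi\log(2R)$. There is an even real function $\Gamma$ with spectrum in $[-\omega_0,\omega_0]$ such that*
$$\Gamma(0)=1,\qquad|\Gamma(t)|\le Ce^{-\min(|t|,R)},\qquad|\Gamma^{(j)}(t)|\le C\quad(j\le s).$$

*Proof.* Let $\phi(\omega):=\exp(-\cosh(\pi\omega/2)-\omega^2)$. On the strip $|\operatorname{Im}\omega|\le1$, the hyperbolic cosine has non-negative real part. Hence $|\phi(\omega)|\le e^{1-(\operatorname{Re}\omega)^2}$ there. Shifting the contour to $\operatorname{Im}\omega=\pm1$ gives
$$\Big|\int_{\mathbb R}\phi(\omega)e^{i\omega t}\,\mathrm d\omega\Big|\le Ce^{-|t|}.$$
For real $|\omega|\ge\omega_0$ we have $\phi(\omega)\le e^{-R-\omega^2}$. So restricting the integral to $[-\omega_0,\omega_0]$ changes it by at most $Ce^{-R}$.

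Let $\Gamma$ be the restricted integral divided by its value at $t=0$, which is at least $c$. The derivative bounds follow from $\phi(\omega)\le e^{-\omega^2}$. $\square$

**Theorem 5.2 (upper bound).** *Let $L>0$, $R\ge2$ and $0<\varepsilon\le1$. There is a Fourier multiplier $\mathsf K$ whose range consists of polynomials of degree*
$$L\Big(\tfrac2\pi\log R+C\varepsilon^{-1/s}\Big)$$
*such that, for every $f\in\mathcal F^s(L,R)$ and every $p\in\mathcal M$,*
$$\sup_t\,d_{\mathcal M}\big(f(t),\exp_p(\mathsf K\log_pf)(t)\big)\le\varepsilon .$$

*Proof.* Fix an even real Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $\psi_\lambda(t)=\lambda\psi(\lambda t)$.

Suppose that a vector-valued function $g$ is bounded by $C$ on $\mathbb R$ and has $s$ derivatives bounded by $C$ on $[-1,1]$. Then $g$ differs from its Taylor polynomial of degree $s-1$ at $0$ by at most $C|t|^s$ on all of $\mathbb R$. The moments of $\psi$ of positive order vanish, so
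$$\Big\|\int\psi_\lambda g-g(0)\Big\|\le C\lambda^{-s}. \tag{6}$$
In particular $\int\psi_\lambda\Gamma\ge\frac12$ for $\lambda\ge C$. Define
$$\Psi:=\frac{\psi_\lambda\Gamma}{\int\psi_\lambda\Gamma}.$$
This kernel has integral $1$ and spectrum in $[-\omega_0-\lambda,\omega_0+\lambda]$. Let $\mathsf K_k$ be convolution with $\Psi$ in the $k$-th variable, and let $\mathsf K:=\mathsf K_1\cdots\mathsf K_n$.

We work with $u:=\log_pf$ and the norm $\|v\|_f:=\sup_t\|v(t)\|_{[f(t)]}$. By Lemma 3.1(a),
$$\|\mathsf K_kv\|_f\le\|v\|_f\int|\Psi(\tau)|\,e^{\min(|\tau|,R)}\,\mathrm d\tau\le C\|v\|_f . \tag{7}$$

Next fix $t$, let $\mathbf e_k$ be the $k$-th coordinate vector, and put
$$g(\tau):=\Gamma(\tau)\,W_{f(t)}\big(u(t-\tau\mathbf e_k)-u(t)\big).$$
Then $g(0)=0$. Lemmas 3.1(b) and 5.1 show that $\|g\|\le C$ on $\mathbb R$. Lemmas 3.1(a) and 3.2 bound the first $s$ derivatives of $g$ on $[-1,1]$. Since $\int\Psi=1$, (6) gives $\|\mathsf K_ku-u\|_f\le C\lambda^{-s}$.

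Finally,
$$\mathsf Ku-u=\sum_{k=1}^n\mathsf K_1\cdots\mathsf K_{k-1}(\mathsf K_ku-u).$$
By (7), $\|\mathsf Ku-u\|_f\le C\lambda^{-s}$. Apply Lemma 3.1(c) and take $\lambda=C\varepsilon^{-1/s}$ with $C$ large. $\square$

**Remark 5.3.** The kernel is even, and the proof uses the bounds on derivatives of order $j\ge2$ only up to constants. For $L\ge1$, the substitution $x_k=\cos t_k$ therefore gives the same upper bound for algebraic polynomials on $[-1,1]^n$, the setting of [13].

On a grid, the core correction of [7] with Fourier factor matrices minimizes $F$ over all polynomials of the given degree. By the proof above, it attains root mean square geodesic error at most $\varepsilon$ as well.

### 5.2 No base point does better.

Fix a unit speed geodesic $\gamma$ whose velocity lies in a plane of curvature $-1$. We show that, from any base point, some linear coordinate becomes exponentially insensitive along a long piece of $\gamma$.

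For $\ell\in\mathcal T_p\mathcal M$, put $\chi(x):=\langle\ell,\log_px\rangle$. The gradient of $\chi$ at $x$ has norm $\|W_x^{-1}\ell\|$, which is the dual norm of $\ell$ with respect to $\|\cdot\|_{[x]}$. So Lemma 3.1(a) gives
$$\|\operatorname{grad}\chi(x)\|\le e^{d_{\mathcal M}(x,y)}\|\operatorname{grad}\chi(y)\|. \tag{8}$$

**Lemma 5.4.** *There is an integer $J$, depending only on $\mathcal M$, with the following property. For every $p$ and every $T\ge C$, there are $j\in\{0,\dots,J\}$, $\sigma\in\{\pm1\}$ and $\ell\in\mathcal T_p\mathcal M$ such that*
$$\|\operatorname{grad}\chi(\gamma(jT))\|=1,\qquad\|\operatorname{grad}\chi(\gamma(jT+\sigma\tau))\|\le Ce^{-\tau}\quad(0\le\tau\le T).$$

*Proof.* Write $\gamma(\tau)=ge^{\tau H}\cdot p$ with $g\in G$ and a unit vector $H\in\mathfrak p$. Let $q=\dim\mathfrak g$. The eigenvalues $\mu_1,\dots,\mu_q$ of $\operatorname{ad}_H$ lie in $[-1,1]$, and one of them equals $1$.

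Let $\alpha_1(\tau)\ge\dots\ge\alpha_q(\tau)$ be the eigenvalues of $\operatorname{ad}_{\log_p\gamma(\tau)}$. By (S1), they are the logarithms of the singular values of
$$A(\tau):=\operatorname{Ad}(g)\,e^{\tau\operatorname{ad}_H}.$$
In particular, each $\alpha_k$ is $1$-Lipschitz. Since $\operatorname{ad}_a$ exchanges $\mathfrak k$ and $\mathfrak p$, we have $\alpha_{q+1-k}=-\alpha_k$. For the same reason, if $\alpha_k(\tau)>0$, then $\sinh(\alpha_k(\tau))/\alpha_k(\tau)$ is the $k$-th largest eigenvalue of $W_{\gamma(\tau)}$.

[An eigenvalue of unit slope] In an orthonormal eigenbasis of $\operatorname{ad}_H$, the columns of $A(\tau)$ are $e^{\tau\mu_i}g_i$ for fixed vectors $g_i$. The QR factorization with column pivoting produces a permutation $\pi$, depending on $\tau$, and non-increasing diagonal entries
$$\Delta_k=e^{\tau\mu_{\pi(k)}}\operatorname{dist}\big(g_{\pi(k)},\operatorname{span}(g_{\pi(1)},\dots,g_{\pi(k-1)})\big).$$
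The triangular factor is $\operatorname{diag}(\Delta)$ times a unit triangular matrix with entries in $[-1,1]$. That matrix and its inverse have norm at most $C$. Hence $|\alpha_k-\log\Delta_k|\le C$.

Put $J=4\,q!$. Among $\tau=0,4T,8T,\dots,JT$, two values $\tau_1<\tau_2$ give the same permutation. Choose $k$ with $\mu_{\pi(k)}=1$. Then $\alpha_k(\tau_2)-\alpha_k(\tau_1)\ge\tau_2-\tau_1-C$. Because $\alpha_k$ is $1$-Lipschitz, this implies
$$\alpha_k(\tau')-\alpha_k(\tau)\ge\tau'-\tau-C\qquad(\tau_1\le\tau\le\tau'\le\tau_2).$$

[Choice of the segment] If $\alpha_k(\tau_1+2T)\ge0$, take $jT=\tau_1+3T$ and $\sigma=1$. Otherwise take $jT=\tau_1+T$ and $\sigma=-1$, and replace $k$ by $q+1-k$.

In both cases, $\alpha:=\alpha_k(jT)$ and $\alpha':=\alpha_k(jT+\sigma T)$ satisfy
$$\alpha\ge T-C,\qquad T-C\le\alpha'-\alpha\le T.$$
For large $T$ this gives $0<\alpha\le\alpha'\le3\alpha$. Therefore
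$$\frac{\sinh\alpha'}{\alpha'}\ge c\,e^T\,\frac{\sinh\alpha}{\alpha}.$$

[Choice of $\ell$] Let $x=\gamma(jT)$ and $y=\gamma(jT+\sigma T)$. The span of the $k$ leading eigenvectors of $W_y$ meets the span of the $d-k+1$ trailing eigenvectors of $W_x$ in a non-zero vector $\ell$. It satisfies $\|W_y^{-1}\ell\|\le Ce^{-T}\|W_x^{-1}\ell\|$. Normalize so that $\|W_x^{-1}\ell\|=1$, and apply (8) starting from $y$. $\square$

This gives the second main result.

**Theorem 5.5 (lower bound).** *There are $R_0,\varepsilon_0,c>0$, depending only on $\mathcal M$ and $s$, with the following property. For $R_0\le R\le L$ and $0<\varepsilon\le\varepsilon_0$, there is a map $f\in\mathcal F^s(L,R)$ such that, for every $p\in\mathcal M$ and every polynomial $\Xi$ of degree $N$,*
$$\sup_t\,d_{\mathcal M}(f(t),\exp_p\Xi(t))\le\varepsilon\quad\Longrightarrow\quad N\ge L\Big(\tfrac2\pi\log R+c\,\varepsilon^{-1/s}\Big).$$

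*Proof.* Our map will depend on one variable only, so we may assume $n=1$.

[Construction] Fix a smooth function $\theta$ on $[0,\infty)$ with the following properties: it vanishes on $[0,2]$, it is non-decreasing, its derivatives of orders $1,\dots,s$ are bounded by $1$, and $t-C\le\theta(t)\le t$.

Fix also a smooth function $\zeta:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put
$$y(t):=10\sqrt d\,\varepsilon\,\zeta(t)\sin(\omega t),\qquad\omega:=c_0\,\varepsilon^{-1/s}.$$
We choose $c_0$ small, and then $\varepsilon_0$ small, so that $\omega\ge1$ and $|y^{(i)}|\le1$ for $0\le i\le s$.

Let $T=R/C_1$, where $C_1$ is a large constant. For each $j\le J$, each sign $\sigma$, and each vector $e$ in a fixed orthonormal basis of $\mathcal T_{\gamma(jT)}\mathcal M$, define an *excursion* on $[-T,T]$ by
$$t\mapsto\begin{cases}\exp_{\gamma(jT)}(y(t)e),&|t|\le1,\\ \gamma(jT+\sigma\theta(|t|)),&1\le|t|\le T.\end{cases}$$
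It travels along $\gamma$ to $\gamma(jT)$, oscillates there, and returns the way it came.

Let $f$ perform all $2d(J+1)$ excursions in succession. We join them by smooth motions along $\gamma$ whose first $s$ derivatives are bounded by $1$, and close up the curve in the same way.

The duration and the diameter are at most $CT$, hence at most $R$ if $C_1$ is large. For the rest of the period $2\pi L$, the map is stationary. Near every time, $f$ is a reparametrized geodesic, so its covariant derivatives are those of a scalar parameter. Thus $f\in\mathcal F^s(L,R)$.

[Decay on the real line] Suppose that $p$ and $\Xi$ achieve error at most $\varepsilon$. Take $j,\sigma,\ell$ from Lemma 5.4. Put $x_0=\gamma(jT)$ and $x_1=\gamma(jT+\sigma T)$.

Some basis vector $e$ at $x_0$ satisfies $|D\chi[e]|\ge1/\sqrt d$. Shift time so that the excursion $(j,\sigma,e)$ is centered at $0$. Then
$$Q(t):=\langle\ell,\Xi(t)\rangle-\chi(x_1)=\chi(\exp_p\Xi(t))-\chi(x_1)$$
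is a real trigonometric sum with frequencies in $[-\nu,\nu]$.

Integrating the bound of Lemma 5.4 gives
$$|\chi(\gamma(jT+\sigma\tau))-\chi(x_1)|\le Ce^{-\tau}\qquad(0\le\tau\le T).$$
By (8), the same bound holds, with a larger constant, within distance $2$ of $\gamma(jT+\sigma\tau)$. At all times $\exp_p\Xi(t)$ is within $R+1$ of $x_0$, so (8) also gives $|Q|\le Ce^{R}$. Hence
$$\log|Q(t)|\le C-|t|\quad(|t|\le T),\qquad\log|Q(t)|\le CT\quad(t\in\mathbb R). \tag{9}$$

[Growth in the complex plane] The function $e^{i\nu z}Q(z)$ is bounded and holomorphic in the upper half-plane. Let $|z|\le2$ and $v:=\operatorname{Im}z>0$. The Poisson inequality and (9) give
$$\begin{aligned}\log|Q(z)|&\le\nu v+\frac v\pi\int_{\mathbb R}\frac{\log|Q(t)|}{|t-z|^2}\,\mathrm dt\\&\le\nu v+C-\frac{2v}\pi\int_0^T\frac{t\,\mathrm dt}{(t+2)^2}+CT\int_T^\infty\frac{\mathrm dt}{(t-2)^2}\\&\le\Big(\nu-\frac2\pi\log R\Big)v+C .\end{aligned}$$
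The lower half-plane is symmetric. Put $\nu_+:=\max(0,\nu-\frac2\pi\log R)$ and $\tilde Q:=Q+\chi(x_1)-\chi(x_0)$. Since $|\chi(x_1)-\chi(x_0)|\le C$, we obtain
$$|\tilde Q(z)|\le Ce^{2\nu_+}\qquad(|z|\le2). \tag{10}$$

[Counting zeros] Lemma 3.2 with $s=2$, together with (8), gives
$$\chi(\exp_{x_0}(ye))-\chi(x_0)=y\,D\chi[e]+O(y^2)\qquad(|y|\le1).$$
Using (8) once more, for small $\varepsilon_0$ and $|t|\le\frac12$ we get
$$\big|\tilde Q(t)-y(t)\,D\chi[e]\big|\le3\varepsilon.$$
At the points of $[-\frac12,\frac12]$ where $\sin(\omega t)=\pm1$, the function $\tilde Q$ therefore alternates in sign and has modulus at least $\varepsilon$. So it has distinct zeros $z_1,\dots,z_k$ in that interval, with $k\ge\omega/\pi-2$.

Apply the maximum principle on $|z|\le2$ to $\tilde Q(z)/\prod_i(z-z_i)$. Each factor $|z-z_i|$ is at least $3/2$ on the boundary circle and at most $1$ on $[-\frac12,\frac12]$. By (10),
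$$\varepsilon\le Ce^{2\nu_+}(2/3)^k .$$
Thus $2\nu_+\ge c\,\omega-\log(C/\varepsilon)$. For small $\varepsilon_0$, the right-hand side is at least $c\,\varepsilon^{-1/s}>0$. This proves the claim. $\square$

Theorems 5.2 and 5.5 together establish (2) for $R_0\le R\le L$ and $\varepsilon\le\varepsilon_0$.

## 6 Conclusions.

**Low-rank approximation.** On every symmetric space of non-positive curvature, localizing the factor matrices gives an SVD-based scheme that is quasi-optimal for the global error (1). Its ratio does not depend on the base point or on the extent of the data. On smooth data it converges at the Euclidean rate.

**The price of curvature.** For polynomials, negative curvature adds $\frac2\pi L\log R$ to the required degree and otherwise changes only constants. This term is unavoidable for every base point and every correction. Corollary 4.5 shows that localized factors avoid even this term.

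**Limitations.** Theorem 4.3 increases the rank, and it is informative only when the data admit a partition with few blocks. We give no such guarantee at the original rank or for arbitrarily rough data. We do not treat positive curvature, where the exponential map does not amplify errors but has a cut locus. All statements assume exact arithmetic, and we have not tested the schemes numerically.
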